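# Minty Solutions and Global Convergence of the Stochastic Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the Minty variational inequality for $f$ makes the level sets of $f$ star-shaped, but it allows plateaus and arbitrarily degenerate saddle points. We determine the step-size exponents for which such a solution forces the projected stochastic subgradient method to find the global minimum. We assume that $f$ is Lipschitz and subanalytic on a compact subanalytic set whose kernel has interior points and contains a Minty solution. The steps are of order $k^{-\alpha}$, $0<\alpha<1$, and the noise is a martingale difference sequence with bounded moments and nondegenerate covariance. Then the iterates are almost surely minimizing for $\alpha\le 1/2$. If the increase of $f$ along rays is flat of order at most $m$, as it is for a polynomial of degree $m$, the same holds for $\alpha\le m/(2m-1)$. Neither exponent depends on the dimension. Examples in the plane show that the first is optimal, and that the second is optimal for flatness of each rational order $m>1$.

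**Key words:** degenerate saddle points, increasing along rays functions, Lipschitz stratification, Minty variational inequality, stochastic subgradient method

## 1. Introduction

Let $K\subset\mathbb R^n$, and let $\ker K$ be the set of points that can be joined to every point of $K$ by a segment in $K$. For $f:K\to\mathbb R$, with lower Dini derivative $f'_-$, consider the problem of finding $x^*\in\ker K$ such that

$$\text{Minty VI}(f'_-,K)\qquad f'_-(y,x^*-y)\le0,\quad\forall y\in K.$$

Crespi, Ginchev and Rocca (2005) proved that, for radially lower semicontinuous $f$, the solutions are exactly the points from which $f$ increases along rays (for short, $f$ is IAR). They also showed that minimizing sequences then behave much as in convex problems. This leaves the question of whether a standard method, which does not know $x^*$, produces a minimizing sequence. An IAR function may have whole manifolds of degenerate stationary points above its minimum, and gradient descent can converge to them.

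We answer this question for the projected stochastic subgradient method

$$x_{k+1}\in\Pi_K\big(x_k-\gamma_k(g_k+\xi_k)\big),\qquad g_k\in\partial f(x_k),\qquad\gamma_k\asymp k^{-\alpha}.\tag{1}$$

The known results for (1) stop short of an answer.

- For subanalytic data and square-summable steps, limit points are stationary (Davis et al. (2020)). They need not be minimizers (Li (2026)).
- Zhou et al. (2020) obtain global convergence under variational coherence. This is the Minty inequality together with the assumption that nonminimizing points satisfy it strictly, which excludes the stationary points in question.
- The avoidance theorems of Pemantle (1990) and Bianchi, Hachem and Schechtman (2024) need strict saddles.
- The closest result on degenerate saddles is one-dimensional. Following Pemantle (1991), Karatapanis (2018) found the threshold $\alpha=m/(2m-2)$ for a saddle of order $m$.

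Our main result is Theorem 2. It concerns Lipschitz subanalytic $f$ on a compact subanalytic $K$ whose kernel has interior points, with $0<\alpha<1$ and nondegenerate noise with bounded moments. If a Minty solution exists, then $f(x_k)\to\min_Kf$ almost surely for $\alpha\le1/2$. If moreover $f$ has radial type $m$ (Definition 1), this holds for

$$\alpha\le\frac{m}{2m-1}.$$

The second range includes square-summable steps. We assume neither smoothness nor weak convexity, and the covariance of the noise may depend on the whole past. Theorem 3 shows that the first bound is exact, and that the second is exact for rational $m>1$. Thus the threshold drops between dimensions one and two, and does not change afterwards. Example 1 shows that the Minty solution cannot be replaced by the absence of nonglobal local minimizers.

The exponent comes from comparing two rates. With step $\gamma$, the noise and the Minty inequality lower $f$ by about $\gamma$ in every $\gamma^{2/m-2}$ steps. On the other hand, after $k$ steps the values are within about $\gamma+(k\gamma)^{-1}$ of their limit. The difficulty lies in proving the first rate when the iterates are held in thin, singular valleys. For this we use Lipschitz stratifications, which Lai and Song (2025) applied to deterministic subgradient sequences; see also Chzhen and Schechtman (2026).

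## 2. IAR Functions of Finite Type

In this section we fix the assumptions and measure how flat an IAR function can be. "Subanalytic" means globally subanalytic, which includes semialgebraic data and analytic functions restricted to compact subanalytic sets. We use uniform finiteness, definable choice, Puiseux expansions and the Łojasiewicz inequality (van den Dries and Miller (1996)).

**(A1)** $K$ is compact and subanalytic, $\ker K$ has interior points, and $f:K\to\mathbb R$ is Lipschitz and subanalytic.

**(A2)** The steps are deterministic, and $\gamma_kk^\alpha$ lies between two positive constants, where $0<\alpha<1$. For some filtration, $x_k$ and $g_k$ are $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable. Writing $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, for all $p\ge1$ and all unit vectors $e$,

$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k|\xi_k|^p\le C_p,\qquad\mathbb E_k\langle e,\xi_k\rangle^2\ge\sigma^2>0.$$

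In (1), $\Pi_K$ is the set of nearest points. The set $\partial f(x)$ is the convex hull of the limits of $\nabla f(y)$ as $y\to x$ in $\operatorname{int}K$. At interior points it is Clarke's subdifferential. Hence a linear inequality in $\nabla f$ with continuous coefficients, if valid almost everywhere, holds for every $g\in\partial f(x)$.

If $x\in\Pi_K(p)$, we call $\nu=p-x$ a *normal* at $x$. A vector field $V$ is *tangent* to $K$ if both $\pm V(x)$ are initial velocities of curves in $K$ starting at $x$. Tangent fields are orthogonal to normals. A Minty solution $x^*\in\ker K$ satisfies

$$\langle x-x^*,g\rangle\ge0,\qquad\langle x-x^*,\nu\rangle\ge0\tag{2}$$

for all $x\in K$, all $g\in\partial f(x)$ and all normals $\nu$ at $x$.

DEFINITION 1. Let $x^*\in\ker K$ be a Minty solution and $m\ge1$. We say that $f$ has *radial type $m$* if for each $c_0>\min f$ there is $C$ such that

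$$f(x)-f\big(x+t(x^*-x)\big)\ge t^m/C\qquad\text{whenever } f(x)\ge c_0,\ 0\le t\le1.$$

PROPOSITION 1. *Assume (A1), and let $x^*\in\ker K$ be a Minty solution.*

(i) *A polynomial of degree at most $m$ has radial type $m$.*

(ii) *If $f$ is constant on no radial segment above its minimum, then it has some radial type. This applies when $f$ is analytic near $K$.*

*Proof.* Put $p_x(t)=f(x)-f(x+t(x^*-x))$. Since $f$ is IAR, $p_x$ is nondecreasing, with $p_x(0)=0$ and $p_x(1)=f(x)-\min f$.

(i) We have $|p_x|\le p_x(t)$ on $[0,t]$. Equivalence of norms on polynomials gives $p_x(1)\le Ct^{-m}p_x(t)$.

(ii) If $p_x(t)=0$, then $tp_x(1)=0$. The Łojasiewicz inequality on $K\times[0,1]$ gives $p_x(t)\ge(tp_x(1))^m/C$ for some $m$. ∎

## 3. Vector Fields Adapted to a Subanalytic Function

This section constructs Lipschitz fields along which $f$ hardly changes. We need the existence of Lipschitz stratifications, together with one case of their extension property.

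THEOREM 1 (Parusiński (1994); Nguyen and Valette (2016)). *Let finitely many subanalytic subsets of a closed ball $Z$ be given, one of them a point. There is a finite subanalytic stratification of $Z$, compatible with these sets, and a constant $C$ with the following property. Let $Z^i$ be the union of the strata of dimension at most $i$, and call a field stratified if it is tangent to every stratum. If $i\ge1$, $y\in Z^i\setminus Z^{i-1}$, and $v$ is tangent to the stratum at $y$, then some stratified field on $Z$ equals $v$ at $y$ and has Lipschitz constant at most $C|v|/\operatorname{dist}(y,Z^{i-1})$.*

The next lemma is a version for one-parameter families. The logarithmic derivative bound in (a) goes back to Parusiński; we include a derivation.

LEMMA 1. *Let $Y_\tau\subset\mathbb R^N$ be a subanalytic family of compact sets, indexed by an interval, each the closure of its interior. Let finitely many subanalytic families of bounded functions $\varphi_\tau$ on $Y_\tau$ be given. There is a constant $C$ such that each $Y_\tau$ carries $1$-Lipschitz functions $d_0\ge\dots\ge d_N=0$ and classes $\mathcal A(L)$, $L\ge 0$, of vector fields with the properties below.*

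(a) *The classes contain $0$, increase with $L$, and satisfy $\mathcal A(L)\pm\mathcal A(L')\subset\mathcal A(L+L')$. Each $V\in\mathcal A(L)$ is $L$-Lipschitz, is tangent to $Y_\tau$, and satisfies $|\langle V,\nabla\varphi_\tau\rangle|\le L|\varphi_\tau|$ almost everywhere.*

*Put $d_{-1}=\infty$. Call a pair $(z,j)$ regular if $d:=d_{j-1}(z)>0$ and $d_j(z)\le d/C$. To each regular pair belong a $j$-dimensional subspace $T$ and a set $A$ of at most $C$ points, such that:*

(b) *for $v\in T$ there is $V\in\mathcal A(C|v|/d)$ with $|V|\le C|v|$ and $|V(z)-v|\le C|v|d_j(z)/d$;*

(c) *$\operatorname{dist}(w,A+T)\le C\big(d_j(w)+(|w-z|+d_j(z))^2/d\big)$ for all $w\in Y_\tau$;*

(d) *$\operatorname{dist}(V(z),T)\le Ld_j(z)$ for all $V\in\mathcal A(L)$.*

*For the family $Y_c=K$, $\varphi_c=f-c$, with $c\in[\min f,\max f]$, there are also a finite set $\mathcal C$ and $\kappa\in(0,1/4]$ such that:*

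(e) *if $\Delta=\operatorname{dist}(c,\mathcal C)>0$, some $C$-Lipschitz field $U$, tangent to $K$, satisfies $|U|\le C$ and $|\langle U,\nabla f\rangle-\Delta|\le C|f-c|$ almost everywhere. Moreover $\operatorname{dist}(U(z),T)\le C(\Delta^\kappa+d_j(z))$ for all regular pairs.*

*Proof.* Statements (a)–(d) are invariant under translations and dilations of $Y_\tau$, and under multiplication of $\varphi_\tau$ by constants. Cover the closure of the parameter interval in the extended line by finitely many small neighborhoods, and regard each centre as a constant family. It then suffices to treat small $\tau>0$, with $0\in Y_\tau\subset B(0,\tau^2)$ and $\varphi_\tau$ uniformly bounded.

Let $\mathcal Y$ be the closure of $\{(z,\tau):z\in Y_\tau\}$. Its fibre is $Y_\tau$ for small $\tau$. Extend each $\varphi(z,\tau)=\varphi_\tau(z)$ by zero to a ball. It is $C^1$ off a closed nowhere dense subanalytic set $\Sigma$. By the Łojasiewicz inequality, $b=\operatorname{dist}(\cdot,\Sigma)^p$ and $a=\varphi b$ are Lipschitz for a large integer $p$. Apply Theorem 1 in a large ball of $(z,\tau,u)$-space to the origin, the $\tau$-axis, the hyperplane $u=0$, the set $\mathcal Y\times\{0\}$, and the graphs of all the functions $a,b$.

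*Proof of (a).* A stratified $L$-Lipschitz field $\tilde V$ is tangent to the hyperplane at $(\zeta,0)$ and to the graph at $(\zeta,a(\zeta))$. Its values at these two points differ by at most $L|a(\zeta)|$. So the derivative of $a$ along $\tilde V(\cdot,0)$ is at most $CL|a|$ in modulus, and likewise for $b$. Therefore

$$|\partial_{\tilde V}\varphi|\le C_1L|\varphi|,\qquad C_1\ge1,\tag{3}$$

off a nowhere dense subanalytic set. For small $\tau$ this set meets the fibre in a null set.

Fix such a $\tau$, and put $d_j(z)=\operatorname{dist}((z,\tau,0),Z^{j+1})$. Let $\mathcal A(L)$ consist of the restrictions to $Y_\tau$ of the stratified $(L/C_1)$-Lipschitz fields with zero $\tau$-component. Their flows preserve the strata and the fibre, so (a) follows.

*Proof of (b) and (d).* The point $o=(0,\tau,0)$ lies on a one-dimensional stratum, at distance $\tau$ from $Z^0$. In particular $d_0\le\tau^2$. Theorem 1 gives a stratified $(C/\tau)$-Lipschitz field $\Xi$ with $\Xi(o)=\partial_\tau$. After multiplication by a scalar function, its $\tau$-component is $1$ on $\Omega=B(o,100\tau^2)$, and $|\Xi-\partial_\tau|\le C\tau$ there.

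Let $(z,j)$ be regular, and let $y\in Z^{j+1}$ be nearest to $(z,\tau,0)$. Its stratum has dimension $j+1$, and $\operatorname{dist}(y,Z^j)\ge d/2$ if $j\ge1$. The tangent vectors at $y$ with zero $\tau$-component form a $j$-dimensional space $\tilde T$. Let $T$ be its projection to $\mathbb R^N$. Then (d) is immediate.

For $j\ge1$ and $\tilde v\in\tilde T$, extend $\tilde v$ by Theorem 1 and cut off outside $B(y,d)$. Subtract the multiple of $\Xi$ that cancels the $\tau$-component. The resulting field is bounded by $C|\tilde v|$ and is $(C|\tilde v|/d)$-Lipschitz. Its $u$-component vanishes at $(z,\tau,0)$, so the $u$-component of $\tilde v$ is at most $|\tilde v|/2$. Thus $\dim T=j$, and (b) follows.

*Proof of (c).* Consider the affine subspace of points with parameter $\tau$ whose orthogonal projection on $\tilde T$ equals that of $y$. Let $A$ be the projection to $\mathbb R^N$ of the isolated points of its intersection with $Z^{j+1}$. Their number is uniformly bounded.

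It suffices to treat $|w-z|\le d/C$, since the remaining case follows from the case $w=z$. Move a point of $Z^{j+1}$ nearest to $(w,\tau,0)$ along $\pm\Xi$ to the parameter $\tau$. We obtain $w'\in Z^{j+1}$ within $3d_j(w)$ of $(w,\tau,0)$, and within $r=C(|w-z|+d_j(z))$ of $y$.

On $B(y,Cr)$, the extensions of an orthonormal basis of $\tilde T$ differ from that basis by $O(r/d)$. Some combination of them with Lipschitz coefficients therefore has constant $\tilde T$-component, equal to that of $y-w'$, and remaining component $O(r^2/d)$. Its time-one flow takes $w'$ into the affine subspace. At the endpoint, the tangent space of the stratum is spanned by these extensions and $\Xi$, so the intersection is isolated. This proves (c).

*Proof of (e).* Let $\mathcal C$ be the set of centres of the covering. Normalize $0\in K\subset B(0,1)$, and write $c=\bar c\pm\tau$ with $\bar c\in\mathcal C$. Use the coordinates $(x,\tau,u')=(z/\tau^2,\tau,u/\tau^2)$. In these coordinates $\tau\Xi$ has $x$-component $U=\Xi_z/\tau-2x$. It is bounded, Lipschitz in $x$ and tangent to $K$. By (3), $\langle U,\nabla f\rangle=\pm\tau+O(|f-c|)$.

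We claim that at each point with $|x|+|u'|\le200$ and small $\tau$, the stratum has a tangent vector with $\tau$-component $1$ and norm $O(\tau^{\kappa-1})$, for some $\kappa>0$. Choose definably, for each $\tau$, a point where the least such norm is at least the smaller of $1/\tau$ and half its supremum. These points form a bounded subanalytic curve, which eventually lies in one stratum. Its velocity is such a tangent vector, and is $O(\tau^{\kappa-1})$ by the Puiseux expansion. This proves the claim.

At $y$, the difference between $\tau\Xi$ and $\tau$ times this vector belongs to $\tilde T$. Hence $\operatorname{dist}(U(z),T)\le C(\tau^\kappa+d_j(z))$, with distances measured in $x$. Finally, multiply $U$ by $\pm\Delta/\tau$. ∎

LEMMA 2. *In Lemma 1 let $Y_\tau=K$. Let $z\in K$, $0<\varrho\le\ell$, and let $U$ be an $L_0$-Lipschitz field with $|U(z)|\le L_0\ell$. Put*

$$r_{-1}=\ell,\qquad r_j=r_j(z)=\max\{\varrho,\min\{d_j(z),\ell\}\}.$$

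*If $P$ exceeds a suitable constant, there are $L\in[L_0,P^{n+1}L_0]$ and $V\in\mathcal A(L)$ such that $W=U-V$ satisfies one of the following.*

(I) *$|W(z)|\le L\varrho$.*

(II) *For some $j<n$ the pair $(z,j)$ is regular, $d_j(z)\le r_j$, and $d_{j-1}(z)\ge r_{j-1}\ge Pr_j$. Moreover, some $w\perp T$ satisfies $|W(z)-w|\le Lr_j$ and $|w|\ge PLr_j/C$.*

*Proof.* Put $L_j=P^jL_0$. We seek successively $V_j\in\mathcal A(L_j)$ with $|U(z)-V_j(z)|\le L_jr_{j-1}$, starting from $V_0=0$. Reaching $j=n+1$ gives (I).

If $r_j\ge r_{j-1}/P$, take $V_{j+1}=V_j$. Otherwise $d_j(z)\le r_j$ and $r_{j-1}\le d_{j-1}(z)$, so the pair is regular. Write $U(z)-V_j(z)=v+w$ with $v\in T$ and $w\perp T$. Add to $V_j$ the extension of $v$ given by (b). The sum $V$ lies in $\mathcal A(CL_j)$, and $|U(z)-V(z)-w|\le CL_jr_j$.

If $|w|\le PL_jr_j/2$, take $V_{j+1}=V$. This always happens for $j=n$, where $w=0$. In the remaining case (II) holds with $L=CL_j$. ∎

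COROLLARY 1. *Let $c\in[\min f,\max f]$, $\Delta=\operatorname{dist}(c,\mathcal C)>0$ and $z\in K$. There is a $C$-Lipschitz field $W$, tangent to $K$, with $|W(z)|\le C\Delta^\kappa$ and*

$$|\langle W(x),g\rangle-\Delta|\le C|f(x)-c|,\qquad x\in K,\ g\in\partial f(x).$$

*Proof.* Apply Lemma 2 to the field in (e), with $\varrho=\Delta^\kappa$ and $\ell=\max\{1,\varrho\}$. In case (II), properties (d) and (e) would give $|w|\le CLr_j$. This is impossible if $P$ is a large constant, so (I) holds. ∎

## 4. Descent Estimates

In this section we assume (A1) and (A2), but not the Minty inequality. Fix a small $\varepsilon\in(0,\alpha/10)$. For a large integer $M$ we call $\{M,\dots,2M\}$ the *block*, and put

$$\gamma=M^{-\alpha},\qquad\Lambda=M^\varepsilon,\qquad t_k=\sum_{i<k}\gamma_i,\qquad D(k,l)=f(x_l)-f(x_k)+\frac{|x_l-x_k|^2}{2(t_l-t_k)}.$$

Constants may depend on $\varepsilon$, but not on $M$. Fix a $\gamma$-net of $K$ with $O(\gamma^{-n})$ points.

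The proofs of Propositions 2 and 3 specify a deterministic list of at most $M^C$ bounded fields. Let $G_M$ be the event that $|\xi_i|\le\Lambda$ on the block and that

$$\Big|\sum_{i=k}^{l-1}\gamma_i\langle V(x_i),\xi_i\rangle\Big|\le\Lambda\gamma\sqrt{l-k}\,\sup|V|\tag{4}$$

for all $k<l$ in the block and all $V$ in the list. By Burkholder's inequality, $\mathbb P(G_M^c)=O(M^{-p})$ for every $p$. So, almost surely, $G_M$ holds for all large $M$.

The next lemma uses the summation argument of Young (1936).

LEMMA 3. *Let $k<l$ lie in the block, with $|\xi_i|\le\Lambda$ for $k\le i<l$. Suppose that $D(a,b)\le h\big(\frac{b-a}{l-k}\big)^\varepsilon$ for $k\le a<b\le l$, where $h\ge0$. Let $W$ be $L$-Lipschitz, with $\langle W(x),\nu\rangle\ge0$ for all normals $\nu$ at each $x\in K$. Then*

$$\langle W(x_k),x_l-x_k\rangle\le-\sum_{i=k}^{l-1}\gamma_i\langle W(x_i),g_i+\xi_i\rangle+CL(t_l-t_k)\big(h+|f(x_l)-f(x_k)|+\Lambda^2\gamma\big).$$

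*Proof.* We have $x_{i+1}-x_i=-\gamma_i(g_i+\xi_i)-\nu_i$, where $\nu_i$ is a normal at $x_{i+1}$ of size $O(\Lambda\gamma)$. Hence $-\langle W(x_i),\nu_i\rangle\le CL\Lambda^2\gamma^2$.

It remains to bound $\sum_i\langle W(x_i)-W(x_k),x_{i+1}-x_i\rangle$. Bisect $[k,l]$ repeatedly, as evenly as possible, retaining unit intervals. The sum equals the sum of the terms $\langle W(x_c)-W(x_a),x_b-x_c\rangle$ over all splittings $[a,b]=[a,c]\cup[c,b]$.

Generation $r\le\lceil\log_2(l-k)\rceil$ consists of at most $2^r$ intervals of length at most $2^{1-r}(l-k)$. On each of them,

$$|x_b-x_a|^2\le C2^{-r}(t_l-t_k)\big(2^{1-r\varepsilon}h+f(x_a)-f(x_b)\big).$$

The values of $f$ telescope. So generation $r$ contributes at most $CL(t_l-t_k)\big(2^{-r\varepsilon}h+2^{-r}|f(x_l)-f(x_k)|\big)$. Sum over $r$. ∎

PROPOSITION 2. *For large $M$, on $G_M$, we have $D(k,l)\le\Lambda^3\gamma(l-k)^\varepsilon$ for all $k<l$ in the block.*

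*Proof.* Suppose the assertion fails, at some sample point, for infinitely many $M$. Choose $k<l$ maximizing $D(k,l)/(l-k)^\varepsilon$. Since $D(k,l)\le C\Lambda^2\gamma(l-k)$, we have $l-k\to\infty$.

*Step 1: rescaling.* Put $\theta=t_l-t_k$ and $H_0=\max\{D(k,l),|f(x_l)-f(x_k)|\}\ge\Lambda^3\gamma$. Choose $H\in[H_0,4H_0]$ so that $\lambda=\sqrt{\theta/H}$ is a power of $2$. Then $M^{-2}\le\lambda\le M^2$. Put $\delta=\lambda H$, so that $\delta^2=H\theta$ and $\lambda\delta=\theta$.

Apply Lemma 1 to the family

$$Y_\lambda=K\times[\lambda\min f-1,\lambda\max f+1],\qquad\varphi_\lambda(x,u)=\lambda f(x)-u.$$

Consider each power of $2$ in the above range, each $z=(x,\lambda f(x))$ with $x$ in the net, and each regular pair $(z,j)$. Extend an orthonormal basis of $T$ by (b) to fields $(V,V')$, where $V'$ is the $u$-component. Put the fields $V(\cdot,\lambda f(x))$ in the list. They are tangent to $K$.

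Let $z_i=(x_i,\lambda f(x_i))$. For $s\in[0,1]$ let $i(s)$ be the last index with $t_i\le t_k+s\theta$. Taking limits in $M$ along a free ultrafilter, define

$$\zeta(s)=(X(s),F(s))=\lim\frac{z_{i(s)}-z_k}{\delta},\qquad d_j^\infty(s)=\lim\frac{d_j(z_{i(s)})}{\delta}\in[0,\infty].$$

The choice of $k,l$ gives $D(a,b)\le H\big(\frac{b-a}{l-k}\big)^\varepsilon$ on all subintervals. Hence $\zeta$ is bounded, and

$$F(t)-F(s)+\frac{|X(t)-X(s)|^2}{2(t-s)}\le C(t-s)^\varepsilon,\qquad s<t.\tag{5}$$

So $X$ is continuous, while $F$ has one-sided limits, no upward jumps and countably many discontinuities. Put

$$Q(s,t)=F(t)-F(s)+|X(t)-X(s)|^2/(t-s).$$

This function is subadditive: $Q(s,t)\le Q(s,s')+Q(s',t)$ for $s<s'<t$. Passing to one-sided limits of $F$ in (5), we also get

$$\limsup_{t\downarrow s}Q(s,t)\le0,\qquad\limsup_{s\uparrow t}Q(s,t)\le0.\tag{6}$$

It suffices to prove $Q(0,1)\le0$. Indeed, $F(1)+|X(1)|^2/2=\lim D(k,l)/H\ge0$, so we would get $X(1)=0$ and $F(1)=0$. This contradicts $H_0\ge H/4$.

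*Step 2: motion along a stratum.* Let $s\in(0,1)$ be a continuity point of $F$, and let $j=j(s)$ be the least index with $d_j^\infty(s)=0$. Constants in this step may depend on $s$. We show that

$$Q(s,t)=o(t-s)\quad\text{as } t\downarrow s\text{ with } d_j^\infty(t)=0.\tag{7}$$

Take a net point $x$ within $\gamma$ of $x_{i(s)}$, and put $u=\lambda f(x)$ and $z=(x,u)$. Then $|z-z_{i(s)}|=o(\delta)$, so $(z,j)$ is regular with $d\ge\delta/C$. Let $T$ now denote the limit of the associated subspaces, and let $(v,v')$ be the limit of one of their basis vectors. The corresponding field $(V,V')$ lies in $\mathcal A(C/\delta)$.

By the bound on $D$, the rescaled oscillation of $z_i$ on $[i(s),i(t)]$ is at most $\omega(t)+o(1)$, where $\omega(t)\to0$ as $t\downarrow s$. For these indices, (a) and (b) give

$$\lambda\langle V(x_i,u),g_i\rangle=v'+O(\omega(t))+o(1).$$

Apply Lemma 3 to $\pm V(\cdot,u)$ on $[i(s),i(t)]$, with $h=CH(t-s)^\varepsilon$, and divide by $\delta$. By (4), the noise term is $O(\Lambda\sqrt{\gamma/H})\to0$. Passing to the limit and using linearity, we obtain

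$$\langle v,X(t)-X(s)\rangle=-v'(t-s)+o(t-s)\qquad\text{for all }(v,v')\in T.$$

In particular, $T$ contains no nonzero vector $(0,v')$. So $T=\{(v,\langle p,v\rangle):v\in T_0\}$ for a subspace $T_0$ and some $p\in T_0$. The projection of $X(t)-X(s)$ on $T_0$ is $-(t-s)p+o(t-s)$.

Now pass to the limit in (c). If $d_j^\infty(t)=0$, then $\zeta(t)$ lies within $C|\zeta(t)-\zeta(s)|^2$ of finitely many fixed translates of $T$. For $t$ near $s$, only the translate through $\zeta(s)$ can be this close. Consequently

$$\zeta(t)-\zeta(s)=-(t-s)(p,|p|^2)+o(t-s),$$

which gives (7).

*Step 3: conclusion.* Let $\Gamma$ be the closed set of times every neighborhood of which contains a pair with $Q(s,t)>0$. By subadditivity, compactness and (6), $Q(s,t)\le0$ whenever $(s,t)$ misses $\Gamma$. Hence $\Gamma$ has no isolated points, and its nonempty relatively open subsets are uncountable.

Suppose $\Gamma\ne\emptyset$. Among the continuity points of $F$ in $\Gamma\cap(0,1)$, choose $s_0$ with $j=j(s_0)$ largest. All these points satisfy $d_j^\infty=0$. Since $d_{j-1}$ is $1$-Lipschitz, $d_{j-1}^\infty>0$ on an open interval $I\ni s_0$.

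Every continuity point $s\in I$ then satisfies

$$\liminf_{t\downarrow s}Q(s,t)/(t-s)\le0.$$

Indeed, either some interval $(s,t)$ misses $\Gamma$, or $s\in\Gamma$ is a limit from the right of continuity points in $\Gamma$. In the second case (7) applies.

We finish as in Dini's monotonicity theorem. Let $[a,b]\subset I$, and let $e_1,e_2,\dots$ be the discontinuities of $F$. For $\eta>0$ put $\psi(t)=\eta(t-a)+\eta\sum_{e_i<t}2^{-i}$, and set $Q(a,a)=0$. By (6), the set $\{t\in[a,b]:Q(a,t)\le\psi(t)\}$ contains its supremum. That supremum is $b$: otherwise it could be increased, by the last display at a continuity point and by (6) at a discontinuity.

Letting $\eta\to0$ gives $Q(a,b)\le0$, contrary to $s_0\in\Gamma$. Thus $\Gamma=\emptyset$ and $Q(0,1)\le0$. ∎

Proposition 2 bounds $D$ by $\Lambda^4\gamma$ on the block. Summing over successive blocks, we find that almost surely, for large $M$,

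$$f(x_l)\le f(x_k)+C\Lambda^4\gamma\qquad(l\ge k\ge M).\tag{8}$$

In particular, $f(x_k)$ converges almost surely. We denote its limit by $f_\infty$.

PROPOSITION 3. *Let $\kappa$ be as in Lemma 1(e). Almost surely, for large $M$,*

$$f(x_M)-f_\infty\le C\big(\Lambda^5\gamma+\Lambda M^{-(1-\alpha)(1+\kappa)}\big).$$

*Proof.* Put $\Delta_M=\Lambda^5\gamma+\Lambda(M\gamma)^{-1/(1-2\kappa)}$. For each net point $z$ with $\Delta=\operatorname{dist}(f(z),\mathcal C)\ge\Delta_M/2$, take $W$ from Corollary 1 with $c=f(z)$. Put $W\mathbf 1_{B(z,2\Delta^\kappa)}$ in the list. This field is bounded by $C\Delta^\kappa$.

Work on $G_M$. Let $k$ lie in the block with $\operatorname{dist}(f(x_k),\mathcal C)\ge\Delta_M$, and take a net point $z$ within $\gamma$ of $x_k$. Let $l$ be the first index with $\theta=t_l-t_k\ge\Delta^{2\kappa-1}$, and assume $l\le2M$. We claim that $f(x_l)\le f(x_k)-\eta\Delta$ for a small constant $\eta>0$.

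Otherwise, Proposition 2 gives $|f(x_i)-c|\le2\eta\Delta$ and $|x_i-x_k|^2\le C\eta\Delta^{2\kappa}$ for $k\le i\le l$. Lemma 3 and (4) then yield

$$-C\sqrt\eta\,\Delta^{2\kappa}\le\langle W(x_k),x_l-x_k\rangle\le-(1-C\eta)\theta\Delta+C\Lambda\Delta^\kappa\sqrt{\gamma\theta}.$$

Here $\theta\Delta\ge\Delta^{2\kappa}$, and the last term is $o(\Delta^{2\kappa})$. This is impossible for small $\eta$, which proves the claim.

Each such descent takes time at most $CM\gamma\Lambda^{-1/2}$, so the block has room for $\Lambda^{1/2}/C$ of them. It follows that $f_\infty\in\mathcal C$, since otherwise $f$ would drop by a fixed amount in every block. So, for large $k$, the distance from $f(x_k)$ to $\mathcal C$ is $|f(x_k)-f_\infty|$.

If $f(x_k)-f_\infty\ge\Delta_M$ held throughout the block, this difference would shrink by a factor $(1-\eta/2)^{\Lambda^{1/2}/C}$. That is impossible because $\Delta_M\ge\gamma$. Hence $f(x_k)\le f_\infty+\Delta_M$ at some index of the block. Apply this with $\lfloor M/2\rfloor$ in place of $M$, and use (8). ∎

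## 5. Minty Solutions and Global Convergence

We now bring in the Minty inequality.

THEOREM 2. *Assume (A1) and (A2), and let $x^*\in\ker K$ solve* Minty VI$(f'_-,K)$. *Then, almost surely,*

$$f(x_k)\to\min_Kf,\qquad\operatorname{dist}\big(x_k,\operatorname{argmin}(f,K)\big)\to0,$$

*in each of the following cases:*

(i) *$\alpha\le1/2$;*

(ii) *$f$ has radial type $m$ and $\alpha\le m/(2m-1)$.*

The main step is a lower bound on the speed of descent.

PROPOSITION 4. *Under the assumptions of Theorem 2, let $f$ have radial type $m$. Fix $c_0>\min f$ and a sufficiently small $\varepsilon$, and put*

$$H=\Lambda^5\gamma,\qquad\ell=\Lambda^{9n+15}\gamma^{1/m},\qquad N_0=\lceil(\ell/\gamma)^2\rceil,\qquad N=\lceil\Lambda\rceil N_0.$$

*Almost surely, for large $M$, every $k$ with $M\le k\le2M-N$ and $f(x_k)\ge c_0+3H$ satisfies $f(x_{k+N})\le f(x_k)-H/2$.*

*Proof.* Take $\varepsilon$ so small that $\ell\le1$. For $c\in[c_0,\max f]$, consider the gauge of the star-shaped level set,

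$$\mu_c(x)=\inf\{\lambda\ge1:f(x^*+(x-x^*)/\lambda)\le c\}.$$

It is bounded and subanalytic in $(x,c)$. Apply Lemma 1 to $Y_c=K$ and the two functions $f-c$ and $\mu_c-1$.

Fix $k$, and choose $c\in c_0+H\mathbb Z$ with $c+2H\le f(x_k)<c+3H$. Say that the run is *alive* at $l\ge k$ if:

- $|\xi_i|\le\Lambda$ for $k\le i<l$;
- the inequality of Proposition 2 holds on all subintervals of $[k,l]$;
- $f(x_i)\ge c+H$ for $k\le i\le l$.

This event is $\mathcal F_l$-measurable, and it implies $c+H\le f(x_i)\le c+4H$ for $k\le i\le l$. On $G_M$, a run can die only by falling below $c+H$. If it dies by time $k+N$, Proposition 2 therefore gives the asserted descent. It suffices to prove that survival to $k+N$ has probability $O(M^{-p})$ for every $p$.

Let $a\le k+N-N_0$ be a stopping time at which the run is alive, and let $z$ be a net point within $\gamma$ of $x_a$. Apply Lemma 2 with

$$U(x)=x-x^*,\qquad\varrho=\gamma,\qquad L_0=C/\ell,\qquad P=\Lambda^9.$$

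All choices depend only on $(c,z)$, which ranges over a finite set, so they are measurable.

*Step 1: alternative (I) is impossible.* On $B=K\cap B(z,\gamma)$ we have $c<f\le c+5H$. Definition 1 gives $0\le\mu_c-1\le CH^{1/m}$ on $B$. Homogeneity of the gauge along rays gives $\langle U,\nabla\mu_c\rangle=\mu_c$ almost everywhere on $B$.

If (I) holds, then $|W|\le3L\gamma$ on $B$. Using $U=V+W$ and (a), we get

$$1\le\mu_c\le L(\mu_c-1)+3L\gamma|\nabla\mu_c|\qquad\text{a.e. on }B.$$

Since $\ker K$ contains a ball, $B$ has volume at least $\gamma^n/C$. On each line, $\mu_c$ has a uniformly bounded number of monotone pieces. Hence the mean of $|\nabla\mu_c|$ over $B$ is at most $CH^{1/m}/\gamma$. Averaging gives $1\le CLH^{1/m}\le C/\Lambda$, a contradiction.

*Step 2: the noise moves the iterate away from a stratum.* Alternative (II) holds for some $j<n$. Put $r=r_j(z)$ and $e=w/|w|$, and replace $W$ by $W/|w|$. Then $W$ is $C/(Pr)$-Lipschitz and $|W(z)-e|\le C/P$. By (2) and (a), its inner product with every normal is nonnegative, and

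$$\langle W(x_i),g_i\rangle\ge-CH/(Pr)$$

while the run is alive. This one-sided bound is where the Minty inequality enters.

Put $R=\Lambda^2r$ and $b=a+\lceil(R/\gamma)^2\rceil$. Since $r\le\ell/P$, we have $b\le a+N_0$. Suppose the run is alive at $b$. The bound on $D$ gives $|x_i-x_a|^2\le C\Lambda^5R^2$, so $|x_i-z|\le\Lambda^3R$ for $a\le i\le b$. On this ball $|W-e|\le C\Lambda^{-4}$. Moreover,

$$\frac{(t_b-t_a)H}{Pr}\le C\Lambda^{-2}R.$$

Lemma 3 therefore gives

$$\langle e,x_b-x_a\rangle\le-S_1-S_2+o(R),\tag{9}$$

where

$$S_1=\sum_{i=a}^{b-1}\gamma_i\langle e,\xi_i\rangle,\qquad S_2=\sum_{i=a}^{b-1}\gamma_i\langle W(x_i)-e,\xi_i\rangle\mathbf 1_{\{|x_i-z|\le\Lambda^3R\}}.$$

These sums are defined whether or not the run survives. Conditionally on $\mathcal F_a$, the sum $S_1$ has mean zero, variance at least $R^2/C$, and fourth moment at most $CR^4$. The sum $S_2$ has second moment $o(R^2)$. Hölder's inequality gives $\mathbb E_a(S_1)_+\ge R/C$. By the Paley–Zygmund and Chebyshev inequalities, there are constants $c_1,p_0>0$ with

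$$\mathbb P(S_1+S_2\ge2c_1R\mid\mathcal F_a)\ge p_0.$$

Suppose this event occurs and the run is alive at $b$. By (9), $\langle e,x_i\rangle$ decreases by at least $c_1R$, in steps of size $O(\Lambda\gamma)=o(R)$. Since $e\perp T$, the function $\langle e,\cdot\rangle$ takes at most $C$ values on $A+T$. So some $i\in(a,b]$ has $\operatorname{dist}(x_i,A+T)\ge R/C$.

In (c) the quadratic term is $O(\Lambda^6R^2/(Pr))=o(R)$. We conclude that $d_j(x_i)\ge R/C$. As $r_j(x_a)\le2r$ and $R\le\ell$, this implies

$$r_j(x_i)\ge\Lambda r_j(x_a).$$

For $j'<j$ we have $r_{j'}(z)\ge Pr$, which is much larger than the displacement $\Lambda^5r$. Thus $r_{j'}(x_i)\ge r_{j'}(x_a)/2$. For $j'>j$ we use only $M^{-1}\le r_{j'}\le1$.

*Step 3: boundedly many such moves can occur in a row.* Define

$$\Psi(x)=\sum_{j=0}^{n-1}\Big(\frac\varepsilon4\Big)^j\frac{\log r_j(x)}{\log M}\in[-2,0].$$

For the index $i$ found in Step 2,

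$$\Psi(x_i)-\Psi(x_a)\ge\Big(\frac\varepsilon4\Big)^j\Big(\varepsilon-\sum_{q\ge1}\Big(\frac\varepsilon4\Big)^q\Big)-o(1)\ge\Big(\frac\varepsilon4\Big)^n.$$

So, with conditional probability at least $p_0$, within $N_0$ steps the run either dies or increases $\Psi$ by $(\varepsilon/4)^n$. Restart at the first time that one of these occurs, and fix an integer $J>2(4/\varepsilon)^n$. Since $J$ consecutive increases are impossible, the run dies within $JN_0$ steps with conditional probability at least $p_0^J$.

Survival for $N$ steps thus has probability at most $(1-p_0^J)^{\lfloor\Lambda/J\rfloor}$. A union bound over $k$ and the Borel–Cantelli lemma finish the proof. ∎

*Proof of Theorem 2.* By compactness, it suffices to prove $f_\infty=\min f$.

(i) Put $\rho_k=|x_k-x^*|^2$ and $\chi_k=|x_k-\gamma_k(g_k+\xi_k)-x^*|^2-\rho_k$. The second inequality in (2) gives $\rho_{k+1}\le\rho_k+\chi_k$. The first inequality and (A2) give

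$$\mathbb E_k\chi_k\le C\gamma_k^2,\qquad\mathbb E_k\chi_k^2\ge4\sigma^2\rho_k\gamma_k^2-C\gamma_k^3,\qquad\mathbb E_k|\chi_k|^3\le C\gamma_k^3.$$

Fix $r>0$. For a large constant $\beta$ and all large $k$, Taylor's formula shows that

$$\mathbb E_ke^{-\beta\rho_{k+1}}\ge e^{-\beta\rho_k}+\gamma_k^2/C\qquad\text{on }\{\rho_k\ge r\}.$$

Since $e^{-\beta\rho_k}\le1$ and $\sum\gamma_k^2=\infty$, optional stopping shows that $\rho_k<r$ infinitely often, almost surely. So $x^*$ is a cluster point, and $f_\infty=f(x^*)=\min f$.

(ii) Put $\beta=1-\alpha(2-2/m)$, which is positive. Choose $\varepsilon$ small enough for Proposition 4, with

$$(18n+31)\varepsilon<\min\{\beta,\kappa(1-\alpha)\}.$$

Suppose $f_\infty>c_0>\min f$ with positive probability. On this event, Proposition 4 applies $\lfloor M/N\rfloor$ times in succession in every late block. Together with (8), it gives

$$f(x_M)-f_\infty\ge\lfloor M/N\rfloor H/2-C\Lambda^4\gamma\ge M^{\beta-\alpha-(18n+26)\varepsilon}/C.$$

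Proposition 3 gives

$$f(x_M)-f_\infty\le C\big(M^{5\varepsilon-\alpha}+M^{\varepsilon-(1-\alpha)(1+\kappa)}\big).$$

The condition $\alpha\le m/(2m-1)$ is equivalent to $\beta-\alpha\ge-(1-\alpha)$. By the choice of $\varepsilon$, the exponent in the lower bound exceeds both exponents in the upper bound. This is a contradiction. ∎

COROLLARY 2. *Assume (A1), (A2) and the existence of a Minty solution in $\ker K$. If $f$ is a polynomial of degree $m\ge1$, the iterates are almost surely minimizing for $\alpha\le m/(2m-1)$. If $f$ is analytic near $K$, they are almost surely minimizing for all $\alpha$ below some $\alpha_f>1/2$.*

*Proof.* Combine Proposition 1 and Theorem 2. ∎

## 6. Sharpness

This section shows that the exponents cannot be raised. In the example, the iterates follow a flat ledge that recedes slowly enough to keep them behind it. Starting (1) at an index $k_0$ amounts to shifting the steps, which preserves (A2).

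THEOREM 3. *Let $m>1$ be rational and $m/(2m-1)<\alpha<1$. For a large even integer $q$, the function*

$$f(y,u)=\frac{\operatorname{sgn}(y)|y|^m}{m}+\frac{(u-y)^q}{q}\qquad\text{on }K=[-1,1]^2$$

*has the Minty solution $x^*=(-1,-1)$ and radial type $m$. Run (1) with $\gamma_k=k^{-\alpha}$ and any noise satisfying (A2), starting from $(1,1)$ at a large index $k_0$. Then, with probability at least $1/2$,*

$$f(x_k)\ge0>\min_Kf\qquad\text{for all }k\ge k_0.$$

*Proof.* We have $\langle\nabla f(x),x-x^*\rangle=|y|^{m-1}(y+1)+(u-y)^q\ge0$. Moving a fraction $t$ of the way to $x^*$ lowers $f$ by at least $t^m(y+1)^m/C+t(u-y)^q/q$. So $f$ has radial type $m$.

The hypothesis means $(1-\alpha)m/(m-1)<\alpha$, and it implies $\alpha>1/2$. For large $q>m$ we can therefore choose $a,b,\varepsilon>0$ such that, with $a'=a(q-1)$,

$$a(q-2)>1-\alpha,\qquad a<\alpha-\tfrac12-\varepsilon,\qquad\frac{a'}{m-1}<b<\alpha-a'-2\varepsilon.$$

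In particular $b>a$. By the Burkholder and Doob inequalities, for large $k_0$ the following holds with probability at least $1/2$:

$$\Big|\sum_{i=k}^{l-1}\gamma_i\xi_i\Big|\le k^{\varepsilon-\alpha}\sqrt{\min\{l-k,k\}}\qquad(l>k\ge k_0).$$

On this event we prove $u_k\ge k^{-a}$ and $y_k\ge k^{-b}$ for all $k$, which implies the theorem. Let $l$ be the first index at which one of these bounds fails. The $k$th step has size $O(k^{\varepsilon-\alpha})$. The projection cannot have lowered a coordinate that lands below $1$.

Suppose $u_l<l^{-a}$, and let $k<l$ be the last index with $u_k\ge2k^{-a}$. For $k<i<l$, the drift of $u$ is $-(u_i-y_i)^{q-1}\ge-Ci^{-a'}$. Hence

$$u_l\ge2k^{-a}-Ck^{1-\alpha-a'}-Ck^{\varepsilon+1/2-\alpha}=(2-o(1))k^{-a},$$

a contradiction.

Suppose $y_l<l^{-b}$, and let $k<l$ be the last index with $y_k\ge2k^{-b}$. For $k<i<l$, the drift of $y$ is

$$(u_i-y_i)^{q-1}-y_i^{m-1}\ge(i^{-a}-2i^{-b})^{q-1}-(2i^{-b})^{m-1}\ge i^{-a'}/2.$$

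For $k<i\le\min\{l,2k\}$ it follows that

$$y_i\ge2k^{-b}+\frac{i-k-1}{Ck^{\alpha+a'}}-Ck^{\varepsilon-\alpha}\sqrt{i-k}\ge2k^{-b}-Ck^{2\varepsilon+a'-\alpha}=(2-o(1))k^{-b}.$$

If $l\le2k$, this contradicts the choice of $l$. If $l>2k$, it gives $y_{2k}\ge2(2k)^{-b}$, contrary to the choice of $k$. ∎

COROLLARY 3. *Let $n\ge2$ and $0<\alpha<1$. The iterates (1) are almost surely minimizing for all data satisfying (A1) and (A2) with a Minty solution in $\ker K$ if and only if $\alpha\le1/2$. Within the class of radial type $m$, with $m>1$ rational, this holds if and only if $\alpha\le m/(2m-1)$.*

*Proof.* Use Theorems 2 and 3, adding dummy variables when $n>2$. For the first assertion, let $m\to\infty$. ∎

REMARK 1. The function in Theorem 3 is a polynomial when $m$ is an odd integer, but its degree is $q$. We therefore do not claim that Corollary 2 is optimal in terms of the degree. Also, only the exponents are independent of the dimension. The constants in the proofs depend on $K$ and $f$.

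The last example shows that the Minty solution matters even when every local minimizer is global.

EXAMPLE 1. Fix $0<\alpha\le1/2$, an integer $q>5/\alpha$, and $n>4q$. On the unit ball of $\mathbb R\times\mathbb R^{n-1}$ put

$$\rho=x^2+|y|^2,\qquad v=x^2-|y|^2,\qquad w=x^2|y|^2,\qquad f=w+v_-^2-v_+^3.$$

Since $w=(\rho^2-v^2)/4$, the function $f$ strictly decreases in $v$ on each sphere. On the $x$-axis it equals $-x^6$. So its only local minimizers are the global ones, $(\pm1,0)$.

Take $\gamma_k=k^{-\alpha}$ and noise with independent symmetric $\pm1$ coordinates. Start at the origin at a large index $k_0$. The function $J=v^{2q}+w^q$ is comparable to $\rho^{2q}$, and

$$\langle\nabla f,\nabla J\rangle=4q\rho\big(w^q+4v_-^{2q}-6v_+^{2q+1}\big).$$

On the $x$-axis, the Laplacian of $J$ equals $4q(4q-n)\rho^{2q-1}<0$. In Taylor's formula, use the Laplacian in a narrow cone about this axis and the gradient term outside it. This gives

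$$\mathbb E_kJ_{k+1}\le J_k-\gamma_k^2\rho_k^{2q-1}/C\qquad\text{if }\rho_k\ge C\gamma_k^{1/2}\text{ and }J_k\le\gamma_k^{4q/5}.$$

In this range $\gamma_k^2/\rho_k$ is much larger than $1/k$. If instead $\rho_k<C\gamma_k^{1/2}$, then $J_{k+1}\le C\gamma_k^q$. Hence $Z_k=J_k\gamma_k^{-4q/5}$ satisfies $\mathbb E_kZ_{k+1}\le Z_k+C\gamma_k^{q/5}$ until it first reaches $1$.

The error terms are summable. So, for large $k_0$, with probability at least $1/2$ we have $Z_k<1$ for all $k$. The iterates then converge to the origin, which is not a local minimizer.
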